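# Bootstrap confidence bands for a smoothed density after cross-validation, without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a kernel density estimator uses the least-squares cross-validation bandwidth, truncated below at a power of $n$, and is bootstrapped with that bandwidth held fixed. We prove that the resulting confidence band covers the kernel-smoothed density, at the selected bandwidth, with the nominal probability up to an error $O(n^{-c})$ for some $c>0$. This holds in every dimension, for a class of radial kernels that includes the Gaussian. It is uniform over all densities with a given upper bound and a given positive lower bound near the region of interest. No smoothness is assumed, and the selected bandwidth need not be close to any deterministic sequence. For each such density, pointwise intervals are asymptotically exact outside a set of Hausdorff dimension zero. The choice of target is essential. In one dimension, over a sufficiently large Hölder ball of any order below 2, no method estimates uniformly consistently the distribution of the Studentized estimator centred at its mean under the optimal deterministic bandwidth. This includes methods that reselect the bandwidth in each resample.

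*Key words and phrases.* Bootstrap, confidence band, coupling, cross-validation, kernel density estimation, post-selection inference.

## 1. Introduction

When the data select one of several estimators, a confidence statement that ignores the selection may or may not survive. Consider two estimators with independent standard Normal errors, each with its own 95% interval. If the one with the larger absolute error is reported, coverage falls to 90.25%. If the choice is made by tossing a coin, coverage remains 95%. The choice is equally variable in the two cases. What matters is its dependence on the errors.

Hall and Kang (2001) asked whether the bootstrap for a kernel density estimator has to imitate the choice of bandwidth. For a global plug-in rule, and a density with eight derivatives, they showed that it does not. Their reason was that the empirical bandwidth $\hat h$ hardly varies: it is extremely close to a deterministic $h_0$. Li and Li (2010) and Imai and Nishiyama (2022) also proceed by comparison with a deterministic bandwidth. Lee, Ryu, Lee and Jeon (2027) identify the deterministic limit of a cross-validated bandwidth for twice differentiable densities on manifolds, and establish coverage for deterministic bandwidths.

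This line of argument misses a main attraction of cross-validation [Rudemo (1982), Bowman (1984)], namely that it needs no smoothness. Stone (1984) proved that it is asymptotically optimal for estimation under boundedness conditions alone. In that generality there may be no $h_0$ to expand about. Both the criterion and the mean integrated squared error can have several local minima [Hall and Marron (1991), Marron and Wand (1992)], and we shall see that competition between minima can persist in large samples.

The available alternative is to use a critical value that is simultaneous over all candidate bandwidths [Chaudhuri and Marron (2000); Chernozhukov, Chetverikov and Kato (2014); Armstrong and Kolesár (2018)]. This protects against every selection rule, at the price of wider regions.

We show that for cross-validation neither concentration nor a correction is needed. Let $\mu(x|h)$ be the mean of the estimator at a fixed bandwidth $h$. The ordinary bootstrap band, computed as though the truncated cross-validation bandwidth $\hat h$ had been given in advance, covers $\mu(\cdot|\hat h)$ with asymptotically exact probability. The error is polynomially small, uniformly over densities that are bounded above, and bounded below near the region of interest (Theorem 3.1). This may be viewed as a counterpart of Stone's theorem for inference. We know of no earlier exact coverage result of this generality.

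There is a pointwise version (Theorem 3.2). Under local smoothness there are also uniformly exact bands for the density itself (Corollary 3.1). In contrast, with the centring $\mu(x|h_0)$ used by Hall and Kang, the sampling distribution cannot be estimated uniformly by any method (Theorem 3.3). Thus, to first order, reselecting the bandwidth is unnecessary for one target and cannot rescue the other.

The proof has two main parts. First, an exchangeability argument shows that near-minimizers of the criterion in a given sample are close together, although their location may vary greatly between samples. Second, we exchange two independent samples on the few small cubes where either estimator has an extreme error. This replaces the maximal error by an independent copy and hardly moves the bandwidth.

Section 2 describes the methods, Section 3 states the results, and Section 4 gives the proofs.

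## 2. Methodology

### 2.1. The location parameter

Let $\mathcal X=\{X_1,\dots,X_n\}$ be a random sample from a density $f$ on $\mathbb R^d$. For a kernel $L$ put $L_h(x)=h^{-d}L(x/h)$, and define
$$
\hat f(x|h)=n^{-1}\sum_i L_h(x-X_i),\qquad \mu(x|h)=(L_h*f)(x).
$$
The bootstrap does not see smoothing bias, so its natural target is a mean of the estimator. Hall and Kang (2001, Section 2.1) considered $\mu(x|h_0)$ and $E\hat f(x|\hat h)$. We use $\mu(x|\hat h)$, the density viewed at the resolution actually reported. Such targets are familiar from the simultaneous methods cited above and from post-selection inference in regression [Berk et al. (2013)].

Fix a compact set $\mathcal D$ with nonempty interior, and constants $\eta,M>0$. Let $\mathcal D^+$ be the closed $\eta$-neighbourhood of $\mathcal D$. Let $\mathcal F$ be the class of all densities satisfying
$$
f\le M \text{ on }\mathbb R^d,\qquad f\ge 1/M\text{ on }\mathcal D^+.
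$$

### 2.2. Cross-validation

For a kernel $K$, let $\hat h_{\rm cv}$ be the largest minimizer over $(0,1]$ of
$$
{\rm CV}(h)=\int\Big\{n^{-1}\sum_iK_h(x-X_i)\Big\}^2dx-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).
$$
We truncate as Hall and Kang did, and allow undersmoothing:
$$
\hat h=\max(n^{-\gamma}\hat h_{\rm cv},\,n^{-A}),\qquad \gamma\ge0,\quad \frac1{d+4}<A<\frac1d. \tag{2.1}
$$
The usual procedure has $L=K$ and $\gamma=0$.

Write $K^{\rm ft}$ for the Fourier transform of $K$. We refer to (2.1) and the following assumptions as conditions (A).

- $K$ and $L$ are Lipschitz and integrate to 1. They and their gradients are bounded by $Ce^{-c|x|}$ for some $C,c>0$.
- $K$ is a nonnegative, nonincreasing function of $|x|$.
- $|K^{\rm ft}(\xi)|+|\xi\cdot\nabla K^{\rm ft}(\xi)|^2\le C|\xi|^{-d}$.

The Gaussian kernel qualifies. So do kernels proportional to $(1-|x|^2)_+^p$ with $p\ge\max\{1,(d-1)/2\}$, by the standard bounds on Bessel functions. These include the Epanechnikov kernel for $d\le3$.

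### 2.3. Scale estimates and bootstrap approximations

Let $\sigma(x|h)^2={\rm var}\,\hat f(x|h)$ and $\hat\sigma(x|h)^2=n^{-2}\sum_i\{L_h(x-X_i)-\hat f(x|h)\}^2$. Define
$$
T(x|h)=\frac{\hat f(x|h)-\mu(x|h)}{\hat\sigma(x|h)},\qquad T^*(x|h)=\frac{\hat f^*(x|h)-\hat f(x|h)}{\hat\sigma^*(x|h)}.
$$
Stars refer to a resample of size $n$ drawn with replacement, and a ratio with zero denominator is set to 0. Put $S(h)=\sup_{\mathcal D}|T(\cdot|h)|$ and $S^*(h)=\sup_{\mathcal D}|T^*(\cdot|h)|$.

Let $\hat z_\alpha$ and $\hat z_\alpha(x)$ be the $\alpha$-quantiles, given $\mathcal X$, of $S^*(\hat h)$ and $T^*(x|\hat h)$. The bandwidth is not recomputed in the resamples. The band of nominal coverage $\alpha$ is
$$
\hat f(x|\hat h)\pm\hat z_\alpha\,\hat\sigma(x|\hat h),\qquad x\in\mathcal D. \tag{2.2}
$$

## 3. Main theoretical results

### 3.1. Holding the bandwidth fixed

**Theorem 3.1 (Simultaneous bands).** *Assume* (A). *There are constants $C,c>0$ such that, for all $n\ge2$, $f\in\mathcal F$ and $0<\alpha<1$,*
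$$
\big|P\{\text{the band (2.2) contains }\mu(x|\hat h)\text{ for all }x\in\mathcal D\}-\alpha\big|\le Cn^{-c}.
$$
*More generally, for every $\varphi:\mathbb R\to[-1,1]$ with Lipschitz constant at most 1,*
$$
\big|E\big[\varphi(\log\hat h)\{1(S(\hat h)\le\hat z_\alpha)-\alpha\}\big]\big|\le Cn^{-c}. \tag{3.1}
$$

**Theorem 3.2 (Pointwise intervals).** *Assume* (A), *and put*
$$
e_n(x,f)=\sup_{0<\alpha<1}|P\{T(x|\hat h)\le\hat z_\alpha(x)\}-\alpha|.
$$

(i) *For every $f\in\mathcal F$, the set of $x\in\mathcal D$ at which $e_n(x,f)$ does not tend to zero has Hausdorff dimension zero.*

(ii) *There are $C,c>0$ such that $e_n(x,f)\le Cn^{-c}$ whenever $x\in\mathcal D$, $f\in\mathcal F$, and $f$ has an $M$-Lipschitz gradient on the ball of radius $\eta$ about $x$.*

**Corollary 3.1 (Bands for the density).** *Assume* (A), *and let $s>0$. Suppose the moments of $L$ of orders $1,\dots,\lceil s\rceil-1$ vanish, and*
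$$
\min\{A,\ \gamma+1/(d+4)\}>1/(d+2s).
$$
*Then the band* (2.2) *contains $f$ throughout $\mathcal D$ with probability $\alpha+O(n^{-c})$ for some $c>0$. This is uniform over those $f\in\mathcal F$ whose Hölder norm of order $s$ on $\mathcal D^+$ is at most $M$.*

**Remark 3.1 (Bias correction).** If $s>2$, the corollary permits $\gamma=0$. One then cross-validates a second-order kernel and forms the band with a higher-order kernel. This is a form of the bias correction studied by Calonico, Cattaneo and Farrell (2018) and Cheng and Chen (2019). Smoothness is needed only near $\mathcal D$, although $\hat h$ may be driven by rough features elsewhere.

**Remark 3.2 (Scope).** These are first-order results for a scalar bandwidth. The exponent $c$ given by the proof is small, and we do not identify the best one. Nor do we determine whether the exceptional set in Theorem 3.2(i) can be nonempty.

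### 3.2. Deterministic centring

Let $h_0=h_0(f,n)$ minimize the mean integrated squared error over $(0,1]$. Let $G_f^0$ be the distribution function of
$$
T_0=\{\hat f(x|\hat h)-\mu(x|h_0)\}/\hat\sigma(x|\hat h).
$$
This is the cross-validation version of the statistic that Hall and Kang bootstrap.

**Theorem 3.3.** *Assume* (A) *with $d=1$, $L=K$ and $\gamma=0$. Let $x\in\mathcal D$ and $0<s<2$, and take $M$ sufficiently large. There are $C,c>0$ and, for all large $n$, densities $f_+,f_-\in\mathcal F$ that depend on $n$, have Hölder norms of order $s$ on $\mathbb R$ at most $M$, and satisfy the following.*

(i) *Under $f_+$ we have $P(\hat h/h_0\le C)\ge1/2$ and $P(\hat h/h_0\ge n^c)\ge c$.*

(ii) *Every estimator $\hat G$ computed from $\mathcal X$, possibly with randomization, satisfies*
$$
\max_{f\in\{f_+,f_-\}}P_f\Big\{\sup_z|\hat G(z)-G_f^0(z)|>c\Big\}\ge c.
$$

**Remark 3.3 (Failure of concentration).** By (i), Theorem 3.1 cannot be obtained by showing that $\hat h$ is close to a deterministic sequence. In the example, $\hat h$ has one of two different orders of magnitude, each with probability bounded away from zero. By (3.1), the band has asymptotically correct coverage conditional on either outcome.

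**Remark 3.4 (Reselection).** Part (ii) applies to any bootstrap that recomputes the bandwidth, to the smoothed bootstrap, and to subsampling. Its two-point argument follows the pattern of Leeb and Pötscher (2006) for parametric model selection.

## 4. Derivations of theorems

### 4.1. Conventions and a preliminary lemma

Constants $C,c>0$ may change from line to line. They do not depend on $n$, on $f\in\mathcal F$, or on the bandwidths considered, and $n$ is taken to be large. An event holds *with high probability* (w.h.p.) if its probability is at least $1-Cn^{-c}$.

We write $Y\prec b$ if, for each $\varepsilon>0$, $|Y|\le n^\varepsilon b$ w.h.p. For deterministic $b$, this follows from $E|Y|\le Cb(\log n)^C$. Any $(\log n)^C$ such statements, holding with the same constants, hold simultaneously.

The kernel sums to which we apply Bernstein's inequality are Lipschitz in $(x,\log h)$, with constants bounded by a power of $n$. For Poisson samples this is true when there are at most $2n$ points. Suprema may therefore be taken over nets of polynomial size, and "by Bernstein's inequality" includes the union bound over such a net.

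Put
$$
h_+=n^{-2/(2d+9)},\qquad \mathcal H=[n^{-A},h_+],\qquad \rho(h,h')=\min\{1,|\log(h/h')|\}.
$$

We use three known facts. Let $Y_1,\dots,Y_n$ be independent, identically distributed, centred vectors in $\mathbb R^p$, $p\ge3$, whose coordinates are bounded by $B\ge1$ and have variances in $[1/2,2]$. Let $Z$ be centred Normal with the same covariance.

- The Kolmogorov distance between $\max_jn^{-1/2}\sum_iY_{ij}$ and $\max_jZ_j$ is at most $C\{B^2\log^7(pn)/n\}^{1/6}$.
- $P(z<\max_jZ_j\le z+\delta)\le C\delta(\log p)^{1/2}$.
- Changing each covariance by at most $\delta\le1$ changes the law of $\max_jZ_j$ by at most $C\delta^{1/3}\log^{2/3}(p/\delta)$ in Kolmogorov distance.

See Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1 and Lemma A.1; 2015, Theorem 2).

Let $R(h)$ denote either $S(h)$, or $T(x|h)$ for a fixed $x\in\mathcal D$. Let $G_h$ be its distribution function and $\hat G_h$ the bootstrap version.

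**Lemma 4.1.** *For $h\in\mathcal H$, all $z$ and all $\delta>0$,*
$$
G_h(z+\delta)-G_h(z)\le C\delta(\log n)^{1/2}+Cn^{-c}. \tag{4.1}
$$
*With high probability, simultaneously for $h,h'\in\mathcal H$ and $x\in\mathcal D$,*
$$
|\hat\sigma(x|h)/\sigma(x|h)-1|\le n^{-c},\qquad |T(x|h)|\le C(\log n)^{1/2}, \tag{4.2}
$$
$$
\sup_z|\hat G_h(z)-G_h(z)|\le n^{-c},\qquad |R(h)-R(h')|\le C\rho(h,h')(\log n)^{1/2}+n^{-c}. \tag{4.3}
$$

*Proof.* The bounds on $f$ give $\sigma(x|h)^2\asymp(nh^d)^{-1}$. The variables
$$
Y_i(x,h)=\{L_h(x-X_i)-\mu(x|h)\}/\{n^{1/2}\sigma(x|h)\}
$$
have mean 0 and variance 1. They are bounded by $B=Cn^{Ad/2}$, and $Ad<1$. The difference $Y_i(x,h)-Y_i(x,h')$ is bounded by $CB\rho(h,h')$ and has variance at most $C\rho(h,h')^2$.

By Bernstein's inequality, the following hold uniformly w.h.p.:

- the sums $n^{-1/2}\sum_iY_i(x,h)$ are $O\{(\log n)^{1/2}\}$;
- their increments in $h$ satisfy the bound in (4.3);
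- the sample covariance of $Y_i(x,h)$ and $Y_i(x',h)$ is within $n^{-c}$ of the true covariance.

This gives (4.2) and the second part of (4.3). It also shows that $R(h)$ is within $n^{-c}$ of a maximum of polynomially many sums $\pm n^{-1/2}\sum_iY_i(x,h)$.

On the same event, Bernstein's inequality applied conditionally gives the corresponding approximation for the bootstrap statistic, with $Y_i^*-\bar Y$ in place of $Y_i$. The three quoted facts now show that $G_h$ and $\hat G_h$ are within $Cn^{-c}$ of the distribution function of the same Gaussian maximum. They also give (4.1). ∎

### 4.2. Reduction to a coupling

We show in Lemma 4.4 that $\hat h\in\mathcal H$ w.h.p. A tilde denotes a quantity computed from a second sample $\tilde{\mathcal X}$ of size $n$ from $f$.

**Lemma 4.2.** *Suppose that for each $h\in\mathcal H$ one can construct $\mathcal X$, $\tilde{\mathcal X}$ and a variable $R^\circ$ independent of $\mathcal X$ such that, uniformly in $h$,*
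$$
\rho(\hat h_{\rm cv},\tilde h_{\rm cv})\le n^{-c}\quad\text{and}\quad|\tilde R(h)-R^\circ|\le n^{-c}\quad\text{w.h.p.} \tag{4.4}
$$
*Then* (3.1) *holds for $R(\hat h)$ and its bootstrap quantile. It remains true if $R(\hat h)$ is altered by a quantity that is $O(n^{-c})$ w.h.p.*

*Proof.* Let $|\psi|\le1$, with Lipschitz constant at most $C/\delta$, where $\delta\le1$. The two samples have the same law, so (4.1) and (4.4) give
$$
\begin{aligned}
E\,\psi(\log\hat h)1\{R(h)\le z\}&=E\,\psi(\log\tilde h)1\{\tilde R(h)\le z\}\\
&=E\,\psi(\log\hat h)1\{R^\circ\le z\}+O(n^{-c}/\delta)\\
&=G_h(z)\,E\psi(\log\hat h)+O(n^{-c}/\delta).
\end{aligned} \tag{4.5}
$$
Take a grid $h^{(i)}$ of $\mathcal H$ with logarithmic spacing of order $\delta$. Let $\psi_i$ be the associated piecewise linear partition of unity. Write $z_{i,\beta}$ for the $\beta$-quantile of $G_{h^{(i)}}$, interpreted as $-\infty$ if $\beta\le0$ and $+\infty$ if $\beta\ge1$.

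By (4.1) and (4.3), $\sup_z|G_h(z)-G_{h'}(z)|\le C\rho(h,h')\log n+Cn^{-c}$. Put $\delta'=C(\delta\log n+n^{-c})$. Then w.h.p., for every $i$ with $\psi_i(\log\hat h)>0$,
$$
1\{R(h^{(i)})\le z_{i,\alpha-\delta'}\}\le1\{R(\hat h)\le\hat G_{\hat h}^{-1}(\alpha)\}\le1\{R(h^{(i)})\le z_{i,\alpha+\delta'}\}.
$$
These inequalities persist under the stated alteration of $R(\hat h)$.

By treating positive and negative parts separately, we may assume $\varphi\ge0$. Multiply by $(\varphi\psi_i)(\log\hat h)$, apply (4.5), and sum over the $O(\delta^{-1}\log n)$ indices. The total error is $O(\delta'+n^{-c}\delta^{-2}\log n)$. Take $\delta=n^{-c/3}$. ∎

### 4.3. The criterion

Put $H=2K-K*K$, $w=H^{\rm ft}=1-(1-K^{\rm ft})^2$ and $\kappa=\int K^2$. Define
$$
g_h=H_h*f,\qquad \bar g_h=\int g_hf=(2\pi)^{-d}\int w(h\xi)|f^{\rm ft}(\xi)|^2d\xi,\qquad q_h=g_h-\bar g_h,
$$
$$
u_h(x,y)=H_h(x-y)-q_h(x)-q_h(y)-\bar g_h,\qquad m(h)=\bar g_h-\kappa/(nh^d).
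$$
Extend $\mathcal X$ to an infinite random sample, and put
$$
\Lambda_j(h)=\frac2n\sum_{i\le j}q_h(X_i),\qquad U_j(h)=\frac1{n(n-1)}\sum_{i\ne i'\le j}u_h(X_i,X_{i'}),\qquad W_j=\Lambda_j+U_j.
$$
The normalizations do not depend on $j$, so $\Lambda_j$ and $U_j$ are martingales. With $W=W_n$ and $V=m+W$,
$$
-{\rm CV}(h)=V(h)+Q(h),\qquad Q(h)=\frac1{n^2(n-1)}\sum_{i\ne j\le n}(K*K)_h(X_i-X_j)\ge0.
$$

A dot denotes $h\,\partial/\partial h$. For $h\le1$, the functions $q_h$ and $\dot q_h$ are centred and bounded by $C$. For $v=u_h$ or $\dot u_h$,
$$
|v|\le Ch^{-d},\qquad\int|v(x,y)|f(y)\,dy\le C,\qquad\int v(x,y)f(y)\,dy=0. \tag{4.6}
$$

Define
$$
\omega(\xi)=\min(|\xi|^4,|\xi|^{-d}),\qquad\mathcal E(h)=(2\pi)^{-d}\int\omega(h\xi)|f^{\rm ft}(\xi)|^2d\xi.
$$
Conditions (A) give $|\xi\cdot\nabla w(\xi)|^2\le C\omega(\xi)$, so $E\dot q_h(X_1)^2\le C\mathcal E(h)$. Also,
$$
t^4\mathcal E(h)\le\mathcal E(th)\le t^{-d}\mathcal E(h)\quad(0<t\le1),\qquad\mathcal E(1)\ge c. \tag{4.7}
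$$
For the last bound, note that $\int e^{-|\xi|^2}|f^{\rm ft}|^2$ is a constant multiple of $\iint e^{-|x-y|^2/4}f(x)f(y)\,dx\,dy\ge c$. Since $|f^{\rm ft}|\le1$, at least half of it comes from outside a fixed small ball about 0. There $\omega(\xi)\ge ce^{-|\xi|^2}$.

Put $c_0=\min\{1/4,\kappa/(8M)\}$. Let $h_*$ be the largest number of the form $e^{-j}$, $j$ an integer, with $nh_*^d\le c_0$. Divide $[h_*,1]$ into the $O(\log n)$ bins $I_k=[h_{k+1},h_k]$, where $h_k=e^{-k}$. Define
$$
\tau_k=n^{-1}h_k^{-d/2},\qquad \nu_{kl}(dy)=\Big\{(q_{h_k}-q_{h_l})^2(y)+\int_{I_k\cup I_l}\dot q_h(y)^2\,\frac{dh}h\Big\}f(y)\,dy,
$$
$$
\Delta_{kl}^2=\tau_k^2+\tau_l^2+n^{-1}\nu_{kl}(\mathbb R^d),\qquad \|F\|_{kl}=|F(h_k)-F(h_l)|+\int_{I_k\cup I_l}|\dot F(h)|\,\frac{dh}h.
$$
The seminorm $\|F\|_{kl}$ bounds the oscillation of $F$ on $I_k\cup I_l$. The measures $\nu_{kl}$ do not depend on $n$.

By (4.6), $Ev(X_1,X_2)^2\le Ch^{-d}$. Computing second moments and integrating over $h$, we obtain, for $j\le2n$,
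$$
E\sup_{I_k}|U_j|\le C\tau_k,\qquad E\,{\rm osc}_{I_k}\Lambda_j\le C\{\mathcal E(h_k)/n\}^{1/2},\qquad E\|\Lambda_j\|_{kl}\le C\Delta_{kl}, \tag{4.8}
$$
$$
E\|W_j-W_n\|_{kl}\le C(|j-n|/n)^{1/2}\Delta_{kl}. \tag{4.9}
$$
Finally, $EQ(h)+E|\dot Q(h)|\le C/n$, so $\sup_{[h_*,1]}Q\prec1/n$.

### 4.4. Location of the minimizer

For rough $f$, the linear term $\Lambda_n$ can vary within a bin by far more than $\tau_k$. We show that cross-validation avoids such bins, because it prefers some smaller bandwidth.

**Lemma 4.3.** *There is a measure $\pi$ on $(0,1]$, with density at most $Ct^{d-1}$, such that*
$$
\int\{w(t\xi)-w(\xi)\}\,\pi(dt)\ge\omega(\xi)\quad\text{for all }\xi.
$$

*Proof.* Conditions (A) give $1-w(\xi)\asymp\min(|\xi|^4,1)$ and $|w(\xi)|\le C|\xi|^{-d}$. Let $\pi_\delta$ be the probability measure on $(0,\infty)$ with density proportional to $t^{d-1}e^{-t^2/\delta^2}$. Put $\bar w(\xi)=\int w(t\xi)\,\pi_1(dt)$, so that $1-\bar w(\xi)\le C|\xi|^4$.

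Polar coordinates and Parseval's identity show that $\bar w(\xi)$ is a positive constant times $\int H\Gamma$, where $\Gamma(y)=e^{-|\xi|^2|y|^2/4}$. The convolution of two radial nonincreasing functions is largest at the origin. Hence $\int(K*K)\Gamma=\int K(K*\Gamma)\le\int K\Gamma$, and
$$
\bar w(\xi)\ge c\int K\Gamma\ge c(1+|\xi|)^{-d}.
$$
It follows that, for $\delta\le1$,
$$
\bar w(\delta\xi)-w(\xi)\ge\begin{cases}(c-C\delta^2)\min(|\xi|^4,1),&|\xi|\le\delta^{-1/2},\\ (c\delta^{-d/2}-C)|\xi|^{-d},&|\xi|>\delta^{-1/2}.\end{cases}
$$
Thus $\int\{w(t\xi)-w(\xi)\}\pi_\delta(dt)\ge c_1\omega(\xi)$ for all small $\delta$, with $c_1$ independent of $\delta$.

For $t\ge1$ we have $|w(t\xi)-w(\xi)|\le Ct^4\omega(\xi)$. So the part of the integral over $t>1$ is at most $c_1\omega(\xi)/2$ when $\delta$ is small. Take $\pi$ to be $2/c_1$ times the restriction of $\pi_\delta$ to $(0,1]$. ∎

**Lemma 4.4.** *We have $\hat h_{\rm cv}\ge h_*$ w.h.p., and $n\hat h_{\rm cv}^d\,\mathcal E(\hat h_{\rm cv})\prec1$. Consequently $\hat h_{\rm cv}\prec n^{-1/(d+4)}$.*

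*Proof.* For $h\le h_*$, monotonicity of $K$ gives
$$
nh^d\,{\rm CV}(h)\ge\kappa-\frac2{n-1}\sum_{i\ne j}K\{(X_i-X_j)/h_*\}.
$$
The subtracted term has mean at most $\kappa/4$ and variance $O(1/n)$. So w.h.p. ${\rm CV}(h)\ge2\kappa$ for all $h\le h_*$, whereas ${\rm CV}(1)\le\kappa$. This proves the first claim.

Fix $\varepsilon>0$. Apply (4.8) in every bin, and sum over bins using (4.7). We find that w.h.p., whenever $h_*\le th\le h\le1$,
$$
|W(th)-W(h)|+Q(h)\le n^\varepsilon t^{-d/2}\big[(nh^d)^{-1}+\{\mathcal E(h)/n\}^{1/2}\big].
$$
On the other hand, Lemma 4.3 and the bound $|\bar g_h|\le C$ give
$$
\int_{h_*/h}^1\{m(th)-m(h)\}\,\pi(dt)\ge\mathcal E(h)-C(h_*/h)^d-\frac{C\log n}{nh^d}.
$$
At $h=\hat h_{\rm cv}$ we have $V(th)-V(h)\le Q(h)$. Integrate this inequality over $t\in[h_*/h,1]$. Since $\int t^{-d/2}\pi(dt)<\infty$, we obtain
$$
\mathcal E(h)\le Cn^\varepsilon\big[(nh^d)^{-1}+\{\mathcal E(h)/n\}^{1/2}\big].
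$$
Hence $\mathcal E(h)\le Cn^{2\varepsilon}/(nh^d)$. The last claim follows because $\mathcal E(h)\ge ch^4$, by (4.7). ∎

### 4.5. Stability of the minimizer

The next result is the central step. That random perturbations isolate the optimum of an arbitrary function is an idea familiar from Mulmuley, Vazirani and Vazirani (1987). Here the perturbation is supplied by additional observations. If there were two distant near-optima, these observations would raise the expected optimum by more than exchangeability allows.

**Proposition 4.5.** *Let $\mathcal X$ and $\tilde{\mathcal X}$ be samples of size $n$ from $f$, coupled in any way. Suppose that, for some $a>0$,*
$$
\|\tilde W-W\|_{kl}\prec n^{-a}\Delta_{kl}\quad\text{uniformly over }k,l\text{ with }h_k,h_l\le h_+. \tag{4.10}
$$
*Then $\rho(\hat h_{\rm cv},\tilde h_{\rm cv})\le n^{-c}$ w.h.p.*

*Proof.* We may assume $a<1/(2d+9)$, so that $h_+^{d/2}\le n^{-a}$. Put $\varepsilon=a/5$. Call $I_k$ *admissible* if $\mathcal E(h_k)\le n^\varepsilon/(nh_k^d)$. By (4.7), admissible bins have $h_k\le h_+$, and so $1/n\le n^{-a}\tau_k$.

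By Lemma 4.4, w.h.p. the two minimizers lie in admissible bins, say $I_k$ and $I_l$. By (4.10) and the bounds on $Q$ and $\tilde Q$, w.h.p. both belong to
$$
\mathcal N=\Big\{h\in I:\ V(h)\ge\max_IV-n^{-4\varepsilon}\Delta_{kl}\Big\},\qquad I=I_k\cup I_l.
$$
There are only $O(\log^2n)$ pairs of bins. It therefore suffices to fix admissible bins with $h_k\le h_l$, and to prove that w.h.p.
$$
\rho(h,h')\le n^{-\varepsilon/2}\quad\text{for all }h\in\mathcal N\cap I_k,\ h'\in\mathcal N\cap I_l. \tag{4.11}
$$
This statement involves only $\mathcal X$. Write $\tau=\tau_k\ge\tau_l$ and $\Delta=\Delta_{kl}$.

*Case 1: $\Delta>n^\varepsilon\tau$.* By admissibility, the derivative terms contribute at most $Cn^\varepsilon\tau^2$ to $\Delta^2$. So $\Lambda_n(h_k)-\Lambda_n(h_l)$ has standard deviation at least $\Delta$. Its summands are bounded by $C/n$. By (4.8),
$$
\max_{I_k}V-\max_{I_l}V=\max_{I_k}m-\max_{I_l}m+\Lambda_n(h_k)-\Lambda_n(h_l)+Y,\qquad Y\prec n^{\varepsilon/2}\tau.
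$$
Thus, outside an event of probability $O(n^{-c})$, the set $\mathcal N$ can meet both bins only if $\Lambda_n(h_k)-\Lambda_n(h_l)$ lies in a fixed interval of length $4n^{-\varepsilon/4}\Delta$. By the Berry–Esseen theorem this has probability $O\{n^{-\varepsilon/4}+(n\Delta)^{-1}\}=O(n^{-\varepsilon/4})$. So (4.11) holds vacuously w.h.p.

*Case 2: $\Delta\le n^\varepsilon\tau$.* Put $r=\lceil n^{1-4\varepsilon}\rceil$, and define
$$
\Lambda_j^\circ=\Lambda_j-\Lambda_j(h_k),\qquad F_j=\max_I\,(m+\Lambda_j^\circ+U_j),\qquad\Gamma=E(F_{n+r}\mid\mathcal X)-F_n.
$$
The martingale property gives $\Gamma\ge0$.

*Step 1: an upper bound for $E\Gamma$.* Let $h^\dagger$ be the largest maximizer in $F_{n+r}$. It is a symmetric function of $X_1,\dots,X_{n+r}$. By exchangeability,
$$
E\Lambda_n^\circ(h^\dagger)=\frac n{n+r}E\Lambda_{n+r}^\circ(h^\dagger),\qquad EU_n(h^\dagger)=\frac{n(n-1)}{(n+r)(n+r-1)}EU_{n+r}(h^\dagger).
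$$
Since $F_n\ge(m+\Lambda_n^\circ+U_n)(h^\dagger)$, it follows from (4.8) that
$$
E\Gamma\le\frac rnE\sup_I|\Lambda_{n+r}^\circ|+\frac{2r}nE\sup_I|U_{n+r}|\le Cn^{-3\varepsilon}\tau. \tag{4.12}
$$

*Step 2: a lower bound for $\Gamma$.* Condition on $\mathcal X$, and take $h,h'$ as in (4.11). The increments of $\Lambda_j^\circ+U_j$ from $j=n$ to $j=n+r$ have conditional mean zero, both at $h$ and at $h'$. Use $\max(y,y')=(y+y')/2+|y-y'|/2$ to obtain
$$
\Gamma+n^{-4\varepsilon}\Delta\ge\tfrac12E\big\{|(W_{n+r}-W_n)(h)-(W_{n+r}-W_n)(h')|\ \big|\ \mathcal X\big\}.
$$
Inside the absolute value, pairs of new observations contribute a term with $L^2$ norm at most $C(r/n)\tau$. The rest equals $(2/n)\sum_{i=n+1}^{n+r}\Psi(X_i)$, where
$$
\Psi(y)=\Psi_{h,h'}(y)=(q_h-q_{h'})(y)+\frac1{n-1}\sum_{j\le n}(u_h-u_{h'})(y,X_j).
$$
Since $\int\Psi f=0$, symmetrization and Khintchine's inequality give
$$
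E\Big\{\Big|\sum_{i=n+1}^{n+r}\Psi(X_i)\Big|\ \Big|\ \mathcal X\Big\}\ge c\,E\Big[\Big\{\sum_{i=n+1}^{n+r}\Psi(X_i)^2\Big\}^{1/2}\ \Big|\ \mathcal X\Big]\ge c\,r^{1/2}\int|\Psi|f.
$$
Therefore
$$
r^{1/2}n^{-1}\int|\Psi_{h,h'}|f\le C(\Gamma+n^{-3\varepsilon}\tau). \tag{4.13}
$$

*Step 3: the size of $\Psi$.* We claim that w.h.p., simultaneously for all $h\in I_k$ and $h'\in I_l$,
$$
\int|\Psi_{h,h'}|f\ge c\,\rho(h,h')(nh_k^d)^{-1/2}-C(n^{-1}\log n)^{1/2}. \tag{4.14}
$$
First fix $h,h'$. Write $\rho=\rho(h,h')$ and $D=H_h-H_{h'}$. Then $|D|\le C\rho h_k^{-d}$ and $\int|D|\le C\rho$. Also,
$$
\|D\|_2\ge\big|\|H_h\|_2-\|H_{h'}\|_2\big|\ge c\rho h_k^{-d/2}.
$$
The region $|z|>\eta$ contributes only $O(\rho^2)$ to $\int D(z)^2dz$. Hence, for $y\in\mathcal D$, the average
$$
Y=(n-1)^{-1}\sum_{j\le n}\{D(y-X_j)-ED(y-X_j)\}
$$
satisfies $EY^2\ge c\rho^2(nh_k^d)^{-1}$ and $EY^4\le C\rho^4(nh_k^d)^{-2}$. Here we used $nh_k^d\ge c$. By Hölder's inequality, $E|Y|\ge c\rho(nh_k^d)^{-1/2}$.

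Now $\Psi(y)$ is the sum of $Y$, a constant, and $-(n-1)^{-1}\sum_j(q_h-q_{h'})(X_j)$. The last term has $L^1$ norm $O(n^{-1/2})$. Moreover $E|b+Y|\ge E|Y|/2$ for every constant $b$, because $EY=0$. Integrating over $y\in\mathcal D$ gives
$$
E\int|\Psi|f\ge c\rho(nh_k^d)^{-1/2}-Cn^{-1/2}.
$$

By (4.6), changing one observation changes $\int|\Psi|f$ by at most $C/n$. The same quantity is $C$-Lipschitz in $(\log h,\log h')$. Apply the bounded differences inequality, as Devroye (1991) did for the $L^1$ error of a density estimator, on a net of mesh $1/n$. This proves (4.14).

Finally, $r^{1/2}n^{-1}(nh_k^d)^{-1/2}\ge n^{-2\varepsilon}\tau$. So (4.13) and (4.14) show that w.h.p. every pair in (4.11) satisfies
$$
\rho(h,h')\le C\{n^{2\varepsilon}\Gamma/\tau+n^{-\varepsilon}+h_+^{d/2}(\log n)^{1/2}\}.
$$
By (4.12), the right side is $\prec n^{-\varepsilon}$. ∎

### 4.6. Exchanging blocks of data

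Let $\Pi$ and $\Pi'$ be independent Poisson processes with intensity $nf$, and let $\zeta$ and $\zeta'$ be their compensated versions. List the $N$ points of $\Pi$ in random order and append independent draws from $f$. This gives an infinite random sample independent of $N$. Let $\mathcal X$ be its first $n$ terms.

We have $|N-n|\le n^{1/2}\log n$ w.h.p., so (4.9) gives
$$
\|W_N-W\|_{kl}\prec n^{-1/4}\Delta_{kl}. \tag{4.15}
$$
Since $q_h$ and $u_h$ are centred,
$$
W_N(h)=\frac2n\int q_h\,d\zeta+\frac{\mathcal I(u_h)}{n(n-1)},\qquad\mathcal I(v)=\iint_{x\ne y}v(x,y)\,\zeta(dx)\,\zeta(dy).
$$

Let $B_1,B_2,\dots$ be finitely many disjoint sets, called blocks, with $P_j=\int_{B_j}f\le n^{-c}$. Each block of each process may carry an independent uniform mark. Let $\mathcal J$ be a random set of indices with $E|\mathcal J|\le2\log n$. Assume that $1(j\in\mathcal J)$ is a symmetric function of the two marked restrictions to $B_j$.

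Define $\tilde\Pi$, with its marks, to agree with $\Pi'$ on $\bigcup_{j\in\mathcal J}B_j$ and with $\Pi$ elsewhere. Exchanging two independent copies on a symmetric event preserves their joint law, and different blocks are independent. Hence $\tilde\Pi$ has the same law as $\Pi$. Construct $\tilde{\mathcal X}$ from it as above.

**Lemma 4.6.** *Condition* (4.10) *holds for this coupling, for some $a>0$, provided the linear change*
$$
\Lambda^{\mathcal J}(h)=\frac2n\sum_{j\in\mathcal J}\int_{B_j}q_h\,d(\Pi'-\Pi)
$$
*satisfies $E\|\Lambda^{\mathcal J}\|_{kl}\le Cn^{-c}\Delta_{kl}$ whenever $h_k,h_l\le h_+$.*

*Proof.* By (4.15), applied to both processes, only the quadratic change needs attention. Let $v=u_h$ or $\dot u_h$, where $h\in I_k$ and $h_k\le h_+$. Put $\mathcal I_j=\mathcal I(v1_{B_j\times\mathbb R^d})$ and $\mathcal I_{jj'}=\mathcal I(v1_{B_j\times B_{j'}})$. The part of $\mathcal I(v)$ that involves an exchanged block is
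$$
2\sum_{j\in\mathcal J}\mathcal I_j-\sum_{j,j'\in\mathcal J}\mathcal I_{jj'}. \tag{4.16}
$$
The remaining part is the same for $\Pi$ and $\tilde\Pi$.

We use the diagram formula for Poisson integrals [Last and Penrose (2018), Chapter 12]. It expresses $E\mathcal I_j^4$ as a sum over partitions of the eight arguments of the four factors. The partitions have no singletons and never join the two arguments of one factor. Arguments in the same class are identified and integrated against $nf$.

Each partition thus defines a loopless multigraph with four edges, $b\le4$ vertices and $p\in\{1,2\}$ components. In each component, choose a spanning tree rooted at a vertex constrained to lie in $B_j$. Bound the $4-b+p$ edges outside the trees by $Ch^{-d}$, and integrate the tree edges from the leaves inwards using (4.6). Since $nh^d\ge c$, the term is bounded in absolute value by
$$
Cn^bh^{-d(4-b+p)}P_j^p\le Cn^4(P_j/h^d)^p.
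$$
The same bound applies to $\sum_{j'}E\mathcal I_{jj'}^4$, because the additional indicators sum over $j'$ to at most 1. Therefore
$$
n^{-8}\Big(\sum_jE\mathcal I_j^4+\sum_{j,j'}E\mathcal I_{jj'}^4\Big)\le C\tau_k^4\Big(h^d+\max_jP_j\Big)\le Cn^{-c}\tau_k^4.
$$

The absolute value of (4.16) is at most $2|\mathcal J|\max_j|\mathcal I_j|+|\mathcal J|^2\max_{j,j'}|\mathcal I_{jj'}|$. As a sum of independent indicators, $|\mathcal J|$ has fourth moment $O(\log^4n)$. By Hölder's inequality, $n^{-2}$ times (4.16) has $L^1$ norm at most $Cn^{-c}\tau_k$. The same holds for $\tilde\Pi$. Integration over $h$ completes the proof. ∎

### 4.7. Proofs of Theorem 3.1 and Corollary 3.1

Fix $h\in\mathcal H$. We construct the coupling (4.4) for $R=S$. The underlying intuition is the asymptotic independence of sums and maxima [see Hsing (1995)].

*Step 1: block maxima.* Put
$$
Z(x)=\{n\sigma(x|h)\}^{-1}\int L_h(x-y)\,\zeta(dy).
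$$
In the notation of Lemma 4.1, $Z(x)$ equals $n^{-1/2}\sum_{i\le N}Y_i(x,h)$ plus a term of order $|N-n|(h^d/n)^{1/2}$. Apply Bernstein's inequality to the $|N-n|$ extra or missing summands, and use (4.2). This shows that $\sup_{\mathcal D}|Z-T(\cdot|h)|\le n^{-c}$ w.h.p.

Let $0<\vartheta\le1/(200d)$, to be chosen below. Partition $\mathbb R^d$ into a grid of cubes of side $hn^{2\vartheta}$. The *core* of a cube consists of its points at distance at least $hn^\vartheta$ from its complement.

Choose a maximizer of $|Z|$ on $\mathcal D$ measurably. If the grid is shifted uniformly at random, this point misses the cores with probability at most $2dn^{-\vartheta}$. Fix a deterministic shift with the same property. The blocks $B_j$ are the cubes whose cores meet $\mathcal D$. They satisfy $P_j\le Mh_+^dn^{2d\vartheta}\le n^{-c}$.

With $\xi_j$ the uniform mark of block $j$, define
$$
S_j=\sup_{x\in\mathcal D\cap\,{\rm core}(B_j)}\Big|\{n\sigma(x|h)\}^{-1}\int_{B_j}L_h(x-y)\,\zeta(dy)\Big|+\xi_j/n.
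$$
The $S_j$ are independent and have continuous distributions. Since $L$ has exponential tails,
$$
|S(h)-\max_jS_j|\le n^{-c}\quad\text{w.h.p.} \tag{4.17}
$$

*Step 2: no single block is likely to be extreme.* We have $h^{-d}\ge n^{2/11}$, and $\mathcal D$ contains a ball. So at least $n^{1/6}$ blocks have their centres in $\mathcal D$. Choose $z_0$ such that
$$
\sum_jP(S_j>z_0)=\log n.
$$
Fix $b>0$ with $b^2<\min\{1/6,(1-Ad)/2\}$. At a centre in $\mathcal D$, the normalized integral in $S_j$ has variance $1+o(1)$ and Berry–Esseen error $O\{n^{-(1-Ad)/2}\}$. For these blocks, therefore, $P\{S_j>b(\log n)^{1/2}\}\ge n^{-b^2}$. It follows that $z_0\ge b(\log n)^{1/2}$.

Next consider the field $(h^d/n)^{1/2}\int_{B_j}L_h(x-y)\,\zeta(dy)$ for $x\in B_j$. By Bernstein's inequality, with probability $1-O(1/n)$ it changes by at most 1 between points at distance at most $h/\log n$. A second application, on a net of that mesh, gives
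$$
P(S_j>z_0)\le C(n^{2\vartheta}\log n)^d\,n^{-c_1b^2}+C/n,
$$
where $c_1>0$ does not depend on $\vartheta$. Choose $\vartheta$ so small that the right side is $O(n^{-c})$.

*Step 3: the exchange.* Compute $S_j'$ from $\Pi'$, and put
$$
\mathcal J=\{j:\max(S_j,S_j')>z_0\},\qquad p_j=P(j\in\mathcal J).
$$
Then $\sum_jp_j\le2\log n$ and $\max_jp_j\le Cn^{-c}$.

With probability at least $1-1/n$, some $S_j'$ exceeds $z_0$. On that event $\max_j\tilde S_j=\max_jS_j'$. Indeed, $\tilde S_j=S_j'$ for $j\in\mathcal J$, and neither exceeds $z_0$ for $j\notin\mathcal J$.

Take $R^\circ=\max_jS_j'$, which is independent of $\mathcal X$. Applying (4.17) to $\tilde\Pi$ gives the second part of (4.4).

*Step 4: the bandwidth hardly moves.* Let $h_k,h_l\le h_+$. Let $v$ be either $q_{h_k}-q_{h_l}$, or $\dot q_{h'}$ with $h'\in I_k\cup I_l$. Put
$$
\chi_j=\int_{B_j}v\,d(\Pi'-\Pi),\qquad v_j^2=n\int_{B_j}v^2f,\qquad\bar v^2=n\int v^2f.
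$$
The variables $\chi_j1(j\in\mathcal J)$ are independent. They are symmetric, because interchanging the processes reverses the sign of $\chi_j$ and preserves $\mathcal J$. Since $|v|\le C$, we have $E\chi_j^4\le C(v_j^4+v_j^2)$. By the Cauchy–Schwarz inequality,
$$
E\Big(\sum_{j\in\mathcal J}\chi_j\Big)^2\le C\sum_jp_j^{1/2}(v_j^2+v_j)\le Cn^{-c}\bar v^2+C\bar v(\log n)^{1/2}.
$$
Since $n\tau_k\ge h_+^{-d/2}$, the right side is at most $Cn^{-c}(\bar v^2+n^2\tau_k^2)$ after reducing $c$. Integrating over $h'$ gives $E\|\Lambda^{\mathcal J}\|_{kl}\le Cn^{-c}\Delta_{kl}$.

Lemma 4.6 and Proposition 4.5 now give the first part of (4.4), and Lemma 4.2 proves (3.1). Taking $\varphi=1$ gives the coverage statement, since $\hat\sigma(\cdot|\hat h)>0$ on $\mathcal D$ w.h.p. This proves Theorem 3.1.

Under the assumptions of the corollary, $\sup_{\mathcal D}|\mu(\cdot|h)-f|\le Ch^s$. By (4.2) and Lemma 4.4, replacing $\mu(\cdot|\hat h)$ by $f$ changes $S(\hat h)$ by at most $C(n\hat h^{d+2s})^{1/2}\le n^{-c}$ w.h.p. The last assertion of Lemma 4.2 therefore applies. ∎

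### 4.8. Proof of Theorem 3.2

For $2^i\le n<2^{i+1}$, put $r_i=2^{-i/(d+5)}$. Use a single block, the ball $B=B(x,r_i)$, and always exchange it.

We have $h_+/r_i\le n^{-c}$. So the approximation in Step 1 of Section 4.7 gives the second part of (4.4) for $R(h)=T(x|h)$, with
$$
R^\circ=\{n\sigma(x|h)\}^{-1}\int_BL_h(x-y)\,\zeta'(dy).
$$
Also $E\|\Lambda^{\mathcal J}\|_{kl}\le C\{\nu_{kl}(B)/n\}^{1/2}$. By Lemma 4.6, Proposition 4.5 and Lemma 4.2, we conclude that $e_n(x,f)=O(n^{-c})$ provided that, for some $a>0$,
$$
\nu_{kl}(B)\le Cn^{1-a}\Delta_{kl}^2\quad\text{whenever }h_k,h_l\le h_+. \tag{4.18}
$$

For (i), note that the relevant bins have $k,l\le2i$ when $n$ is large. Fix $a>0$, and let $E_i$ be the set of $x$ such that
$$
\nu_{kl}\{B(x,r_i)\}>2^{-ai}\,\nu_{kl}(\mathbb R^d)\quad\text{for some }k,l\le2i.
$$
For each pair $(k,l)$, a disjoint family of such balls has at most $2^{ai}$ members. Taking maximal families, we cover $E_i$ by $(2i+1)^22^{ai}$ balls of radius $2r_i$. Hence $\limsup_iE_i$ has Hausdorff dimension at most $a(d+5)$.

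Outside this set, (4.18) holds for all large $n$, and so $e_n(x,f)\to0$. Since $a$ is arbitrary, (i) follows.

For (ii), put $\bar h=\max(h_k,h_l)$. The kernel $H$ is symmetric with exponential tails, so Taylor expansion gives $g_h=f+O(h^2)$ and $\dot g_h=O(h^2)$ on $B(x,\eta/2)$. Thus each function $v$ whose square appears in $\nu_{kl}$ equals a constant plus $O(\bar h^2)$ on that ball.

Since $f\ge1/M$ there, $v^2\le C(\int v^2f+\bar h^4)$ on $B$. Consequently,
$$
\nu_{kl}(B)\le Cr_i^d\{\nu_{kl}(\mathbb R^d)+\bar h^4\}\le Cr_i^d\,(1+nh_+^{d+4})\,n\Delta_{kl}^2.
$$
Here $nh_+^{d+4}=n^{1/(2d+9)}$ and $d/(d+5)>1/(2d+9)$. So (4.18) holds uniformly. ∎

### 4.9. Proof of Theorem 3.3

Let $f_0$ be a density that is positive on $\mathcal D^+$ and has a compactly supported Fourier transform, such as a dilated Fejér kernel. Choose $\beta$ with
$$
1/5<\beta<\min\{A,\ 2/5,\ 1/(2s+1)\},
$$
and put $b=n^{-\beta}$ and $a_0=\frac12\int f_0^2$.

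Since $K'$ is integrable, $tw(t)\to0$ as $t\to\infty$. Put $\theta_0=\kappa/\{a_0\max_{t>0}tw(t)\}$. For $\theta\in[\theta_0/2,2\theta_0]$, define
$$
f_\theta(y)=f_0(y)\big[1+\lambda\cos\{(y-x)/b\}\big],\qquad\lambda=\{\theta/(nb)\}^{1/2}.
$$
For large $n$ and $M$ these are densities in $\mathcal F$. They satisfy the Hölder bound because $\lambda b^{-s}\to0$.

*Step 1: two competing scales.* The two terms of $f_\theta$ have disjoint Fourier supports. Therefore $m(h)$ is affine in $\theta$, and
$$
m(h)=\int f_0^2-D_0(h)-\frac\kappa{nh}+\frac\theta{nb}\{a_0w(h/b)+O(h)\},\qquad D_0(h)\asymp h^4. \tag{4.19}
$$
Put $e(h)=h^4+(nh)^{-1}$. Since $\beta<2/5$, we have $h/(nb)=o\{e(h)\}$ uniformly on $(0,1]$.

Choose $C_2$ such that $2\theta_0a_0\,tw(t)\le\kappa/2$ for $t\notin[1/C_2,C_2]$, and put $J_2=[b/C_2,C_2b]$. By (4.19), $\int f_0^2-m(h)\asymp e(h)$ outside $J_2$.

Also $\mathcal E(h)\le Ce(h)$. Summing (4.8) over bins gives
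$$
E\sup_{h\in I_k}|W(h)-W(n^{-1/5})|\le C\{e(h_k)/n\}^{1/2}\le Cn^{-1/10}e(h_k). \tag{4.20}
$$
Hence w.h.p. $\hat h=\hat h_{\rm cv}\in J_1\cup J_2$, where $J_1=[n^{-1/5}/C_1,\,C_1n^{-1/5}]$ and $C_1$ is a large constant. The mean integrated squared error equals $\int f_\theta^2-m(h)+O(1/n)$, so $h_0\in J_1\cup J_2$ as well.

*Step 2: a near tie.* Put $\delta_n(\theta)=nb\,(\max_{J_2}m-\max_{J_1}m)$. By (4.19), it converges uniformly to
$$
\max_{1/C_2\le t\le C_2}\{\theta a_0w(t)-\kappa/t\},
$$
which has the sign of $\theta-\theta_0$. So $\delta_n(\theta_n)=0$ for some $\theta_n\to\theta_0$.

For $\theta$ near $\theta_0$, any $h$ that maximizes $m$ over $J_2$ to within $O(1/n)$ has $w(h/b)\ge c$. The slope of $nb\,m(h)$ in $\theta$ is therefore at least $c$ at such $h$. On $J_1$ that slope is $o(1)$. Hence $\delta_n'\ge c$ almost everywhere near $\theta_0$.

Let $f_\pm$ correspond to $\theta_n\pm C_3b^{1/2}$. Under $f_\pm$,
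$$
\pm\Big(\max_{J_2}m-\max_{J_1}m\Big)\ge cC_3/(nb^{1/2}).
$$
By (4.20), the oscillation of $W$ over $J_1\cup J_2$ has mean at most $C/(nb^{1/2})$, with $C$ independent of $C_3$. For a large fixed $C_3$, therefore,
$$
P_+(\hat h\in J_2)\ge\tfrac12,\qquad P_-(\hat h\in J_1)\ge\tfrac12,\qquad h_0(f_+)\in J_2,\qquad h_0(f_-)\in J_1.
$$

The two values of $\lambda$ differ by $O(n^{-1/2})$. So the chi-squared divergences between $f_+$ and $f_-$ are $O(1/n)$ in both directions. By the Cauchy–Schwarz inequality, every event $E$ satisfies
$$
P_\pm(E)^2\le CP_\mp(E). \tag{4.21}
$$
In particular $P_+(\hat h\in J_1)\ge c_2>0$, which proves (i).

*Step 3: the two laws of $T_0$.* We have
$$
\mu(x|h)=f_0(x)\{1+\lambda K^{\rm ft}(h/b)\}+O(h^2+\lambda h).
$$
On $J_1$ this equals $f_0(x)+O(n^{-2/5})$, and $\sigma(x|h)\asymp n^{-2/5}$. On $J_2$ it equals $f_0(x)+O(\lambda)$, and $\sigma(x|h)\asymp\lambda$. The product $\lambda n^{2/5}$ grows as a power of $n$. Under $f_-$, therefore, (4.2) gives $|T_0|<\log n$ w.h.p.

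Under $f_+$ we have $K^{\rm ft}(h_0/b)\ge w(h_0/b)/2\ge c$, so $\mu(x|h_0)-f_0(x)\ge c\lambda$. If $\hat h\in J_1$ and (4.2) holds, then $T_0<-\log n$. Hence
$$
\sup_z|G_{f_+}^0(z)-G_{f_-}^0(z)|\ge c_2-o(1).
$$
An estimator cannot be within $c_2/3$ of both distribution functions. If it is within $c_2/3$ of $G_{f_-}^0$ with $P_-$-probability at least $1/2$, then by (4.21) it misses $G_{f_+}^0$ by more than $c_2/3$ with $P_+$-probability at least $1/(4C)$. This proves (ii). ∎
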